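# A Martingale Formula for the Leading Nonlinear Term of the Optimal $\mathcal H_\infty$ Output-Feedback Gain at a Simple Critical Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how nonlinearity changes the best $L^2$ gain that output feedback can achieve against small disturbances. The setting is the normalized $\mathcal H_\infty$ problem for a polynomial control-affine system with $n$ states. We assume that the linearization is minimal and that, at its optimal level $\gamma_0$, the Riccati equations have stabilizing solutions whose coupling condition is tight in exactly one direction. If the nonlinearity starts at degree $q$, the infimal gain over all causal controllers, for disturbances of norm at most $s$, satisfies
$$\gamma_*(s)^2=\gamma_0^2+\kappa s^{q-1}+o(s^{q-1}).$$
The coefficient $\kappa$ is the best constant in an explicit martingale inequality. It is approached by sampled-data controllers that store $\binom{n+q}{q}+O(n)$ numbers and use one nonconstructively chosen decision rule. The coupling condition for the past and future energy functions accounts exactly for the martingales with one step. We give three-state systems whose energy functions at a level $\gamma$ are quadratic and satisfy the coupling condition strictly, but for which no controller achieves gain $\gamma$.

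## I. Introduction

A basic task in control design is to decide how well disturbances can be attenuated from noisy measurements. For linear systems, two Riccati equations and a coupling condition give the answer [1]. The same equations are the basis of $\mathcal H_\infty$ balanced truncation [2].

Scherpen [3] extended this form of balancing to nonlinear systems by means of a past and a future energy function. Corbin and Kramer [4] showed how to compute the Taylor coefficients of both functions for large polynomial systems, and they named output-feedback design as a goal of that work. Balancing transformations [5], reduced models [6], and high-dimensional state feedback [7] have followed. For output feedback, one must first know what the two functions say about the achievable gain.

Several parts of the answer are known. Under smoothness assumptions, two Hamilton–Jacobi inequalities and a coupling condition are necessary for a given gain [8], [9]. Every level above the optimum $\gamma_0$ of the linearization is achievable on a sufficiently small neighborhood [9]–[11], but these results do not identify the largest such neighborhood. Information-state theory gives necessary and sufficient conditions through an infinite-dimensional dynamic program [12], [13]. Causal power series methods optimize one Volterra term at a time, which is a different criterion [14]. For linear plants, nonlinear controllers cannot improve on $\gamma_0$ [15].

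To our knowledge, the first nonlinear term of the optimal gain has not been determined. We determine it when the linearization is minimal and has a simple critical level (Assumption 1). There are three contributions.

1. We prove matching lower and upper bounds that identify this term as the best constant in a martingale inequality. The lower bound covers every causal controller.
2. We show that the coupling condition tests only one-step martingales. For quadratic leading terms, the martingale problem is governed by a scalar kernel $k(t)$, and the coupling condition tests only $k(0)$.
3. We construct quadratic systems that have the same energy functions, at the design level, as a linear system. The linear problem is solvable at that level and the nonlinear one is not.

The proofs use several ideas from elsewhere. Descriptor forms of optimal linear controllers appear in [16]. The duality between martingale inequalities and pathwise strategies goes back to Burkholder [17]. See [18] for a general form, [19] for its use with sufficient statistics, and [20] for a version with trading costs. Optimization over martingales also occurs in games with incomplete information [21]. The new step is the reduction of the deterministic $\mathcal H_\infty$ problem to such an inequality.

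Section II states the control problem and recalls the energy functions. Section III contains the main results and their proofs. Section IV gives the three-state example, and Section V concludes.

## II. Preliminaries and Background

### A. Notation and the Output-Feedback Problem

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the norm of $L^2(\mathbb R)$, and $\|\cdot\|_T$ for that of $L^2(0,T)$. Signals given on $[0,\infty)$ are extended by zero. The letter $K$ denotes a constant that depends on the plant and may change between lines. Subscripts show further dependence.

Consider
$$\dot x=f(x)+g(x)(u+d_1),\quad y=h(x)+d_2,\quad z=(h(x),u),\quad x(0)=0,\tag{1}$$
with state $x\in\mathbb R^n$, disturbance $d=(d_1,d_2)$, and any number of inputs and outputs. The maps are polynomial, and for some $q\ge2$,
$$\begin{aligned}f(x)&=Ax+f_q(x)+O(|x|^{q+1}),\\ g(x)&=B+g_{q-1}(x)+O(|x|^q),\\ h(x)&=Cx+h_q(x)+O(|x|^{q+1}).\end{aligned}\tag{2}$$
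A subscript gives the degree of a homogeneous term.

**Definition 1.** A *controller* is any causal map $u=\mathcal K(y)$ between locally square-integrable signals. Its *gain at amplitude $s$* is the least $\Gamma$ such that $\|z\|_T\le\Gamma\|d\|_T$ for every $T$ and every closed-loop trajectory on $[0,T]$ with $\|d\|_T\le s$. The infimum of this gain over all controllers is $\gamma_*(s)$.

A *martingale difference sequence* is a sequence $m_1,\dots,m_N$ of real random variables on a finite probability space with $\mathbb E[m_j\mid m_1,\dots,m_{j-1}]=0$. For any random sequence, $\mathbb E_j$ denotes conditioning on $m_1,\dots,m_j$, and $\mathbb E_j=\mathbb E$ for $j\le0$.

### B. Energy Functions and the Critical Level

Let $\eta=1-\gamma^{-2}$. The past and future energy functions [3], [4] are the locally stabilizing solutions of
$$0=(\nabla\mathcal E_\gamma^-)^\top f+\tfrac12|g^\top\nabla\mathcal E_\gamma^-|^2-\tfrac\eta2|h|^2,\tag{3}$$
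$$0=(\nabla\mathcal E_\gamma^+)^\top f-\tfrac\eta2|g^\top\nabla\mathcal E_\gamma^+|^2+\tfrac12|h|^2.\tag{4}$$
As in [4], we expand them as
$$\mathcal E_\gamma^-=\tfrac12x^\top Vx+\tfrac12\sum_{i\ge3}v_i^\top x^{\otimes i},\qquad \mathcal E_\gamma^+=\tfrac12x^\top Wx+\tfrac12\sum_{i\ge3}w_i^\top x^{\otimes i}.$$
Put $A_-=A+BB^\top V$ and $A_+=A-\eta BB^\top W$. The Riccati equations for $V$ and $W$ read
$$VA_-=-A^\top V+\eta C^\top C,\qquad WA_+=-A^\top W-C^\top C.\tag{5}$$
Stabilizing means that $-A_-$ and $A_+$ are Hurwitz. The *coupling condition* is $\mathcal E_\gamma^+\le\gamma^2\mathcal E_\gamma^-$.

**Assumption 1 (Simple critical level).** The triple $(A,B,C)$ is minimal. At $\gamma=\gamma_0>0$, equations (5) have positive definite stabilizing solutions, and
$$R:=\gamma_0^2V-W$$
is positive semidefinite with one-dimensional kernel, spanned by $\xi$.

Then $\gamma_0$ is the optimal level of the linearization. Conversely, if a minimal linearization has optimal level greater than one, only the dimension of the kernel is a restriction [1], [2].

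## III. The Optimal Gain for Polynomial Control-Affine Systems

Throughout this section Assumption 1 holds, and we abbreviate $\gamma_0$ to $\gamma$ in auxiliary formulas.

### A. Main Results: The Leading Nonlinear Term

Given times $t_1<\dots<t_N$ and real amplitudes $m_1,\dots,m_N$, define
$$\hat x(t)=\sum_{t_j\le t}e^{A_+(t-t_j)}\xi m_j,\qquad \tilde x(t)=\sum_{t_j>t}e^{A_-(t-t_j)}\xi m_j,\tag{6}$$
$$x=\hat x+\tilde x,\qquad \lambda=W\hat x+\gamma^2V\tilde x=Wx+R\tilde x,\qquad u=-B^\top W\hat x,\tag{7}$$
$$d_m=(d_1,d_2)=(\gamma^{-2}B^\top\lambda,\,-C\tilde x).\tag{8}$$
Thus $d_m=\sum_jm_j\varphi_j$, where $\varphi_j=\varphi(\cdot-t_j)$ and $\varphi$ is the *burst* with unit amplitude at time zero. The burst is nonzero by observability, and we scale $\xi$ so that $\|\varphi\|=1$.

In the linearized plant, a burst steers the state to $\xi$ while keeping the measurement at zero. It becomes visible only at its nominal time. The first-order effect of the nonlinearity is
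$$\Phi(d_m)=2\int_{\mathbb R}\Big(\lambda^\top\big[f_q(x)+g_{q-1}(x)(u+d_1)\big]+(Cx+\gamma^2d_2)^\top h_q(x)\Big)\,dt.\tag{9}$$
Define
$$\kappa=\sup\frac{\mathbb E\,\Phi(d_m)}{\mathbb E\|d_m\|^2}.\tag{10}$$
The supremum is over all $N$, all deterministic times, and all nonzero martingale difference sequences with $\|d_m\|\le1$ for every outcome. The denominator equals $\sum_j\mathbb Em_j^2$.

**Theorem 1 (Optimal gain).** *Under Assumption 1, $0\le\kappa<\infty$ and*
$$\gamma_*(s)^2=\gamma_0^2+\kappa s^{q-1}+o(s^{q-1})\qquad(s\to0).\tag{11}$$
*For every $\varepsilon>0$ and all sufficiently small $s$, some controller has squared gain at most $\gamma_0^2+(\kappa+\varepsilon)s^{q-1}$ at amplitude $s$. Under this controller, each $d$ with $\|d\|\le s$ produces a unique global trajectory, and $x(t)\to0$.*

Since $\gamma_*$ is nondecreasing, (11) also gives the size of the region on which the local problem is solvable. If $\kappa>0$, the supremum of the amplitudes at which gain $\Gamma$ is achievable is asymptotic to $((\Gamma^2-\gamma_0^2)/\kappa)^{1/(q-1)}$ as $\Gamma\downarrow\gamma_0$.

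**Theorem 2 (Relation to the energy functions).** *Let Assumption 1 hold. With the Taylor coefficients taken at $\gamma_0$, put*
$$c=(w_{q+1}-\gamma_0^2v_{q+1})^\top\xi^{\otimes(q+1)}.$$

*(a) We have $\Phi(\varphi)=c$ and $2(\mathcal E^+_{\gamma_0}-\gamma_0^2\mathcal E^-_{\gamma_0})(r\xi)=cr^{q+1}+O(r^{q+2})$. The supremum (10) restricted to $N=1$ equals $\max\{0,c,(-1)^{q+1}c\}$.*

*(b) Let $q=2$, and let $k(t)$ be the coefficient of $m_1m_2^2$ in $\Phi(d_m)$ for two bursts with $t_2-t_1=t$. Then $k$ is a decaying exponential polynomial with $k(0)=3c$. Every martingale difference sequence satisfies*
$$\mathbb E\,\Phi(d_m)=c\sum_j\mathbb Em_j^3+\sum_{i<j}k(t_j-t_i)\,\mathbb E[m_im_j^2],\tag{12}$$
*and*
$$\tfrac16\sup_{t\ge0}|k(t)|\ \le\ \kappa\ \le\ 5\int_0^\infty|k'(t)|\,dt.\tag{13}$$
*In particular, $\gamma_*(s)=\gamma_0+o(s)$ if and only if $k\equiv0$.*

The proofs rest on four lemmas.

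### B. A Dissipation Identity at the Critical Level

For arbitrary vectors $\hat x,\tilde x$, with the notation (7), equations (5) give
$$2x^\top WA_+\hat x+2\lambda^\top A_-\tilde x=-|Cx|^2-|u|^2+\gamma^2|C\tilde x|^2+\gamma^{-2}|B^\top\lambda|^2.\tag{14}$$
The mixed terms use $WA_++A_-^\top W=VBB^\top W-C^\top C$. Equations (5) also show that
$$Cv=0,\ \ B^\top Wv=B^\top Vv=0\quad\Longrightarrow\quad A_\pm v=Av,\ \ RAv=-A^\top Rv.\tag{15}$$

Taking $\hat x=-\tilde x=\xi$ in (14) gives $|B^\top W\xi|=\gamma|C\xi|$. If $C\xi=0$, then (15) gives $RA\xi=0$, so $\xi$ is an unobservable eigenvector of $A$. Hence $C\xi\ne0$. Put $\ell=C^\top C\xi/|C\xi|^2$, so that $\ell^\top\xi=1$.

Given a scalar signal $a\in H^1_{\rm loc}$ with $a(0)=0$, consider the controller
$$u=-B^\top W\hat x,\qquad \tfrac{d}{dt}(R\hat x)=RA_+\hat x+\gamma^2C^\top(y-C\hat x)+\ell\dot a+A_-^\top\ell a,\tag{16}$$
with $R\hat x(0)=0$. Multiplying by $\xi^\top$ gives the algebraic equation
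$$\theta:=\ell^\top\hat x=\frac{(C\xi)^\top y+\gamma^{-2}(\dot a+a\,\ell^\top A_-\xi)}{|C\xi|^2}.\tag{17}$$
The pair $(R\hat x,\theta)$ determines $\hat x$. Thus (16) is a proper linear system with state $p=R\hat x$ of dimension $n-1$ and inputs $y,a,\dot a$.

Write the plant as
$$\dot x=Ax+B(u+d_1)+\nu,\qquad y=Cx+\chi+d_2,\qquad z=(Cx+\chi,u).$$
Put $\tilde x=x-\hat x$, define $\lambda$ by (7), and introduce the residual $e=(e_1,e_2)$ with
$$e_1=d_1-\gamma^{-2}B^\top\lambda,\qquad e_2=y-C\hat x=d_2+\chi+C\tilde x.$$

**Lemma 1.** *Under (16), the function $S=x^\top Wx+\tilde x^\top R\tilde x+2a\,\ell^\top x$ satisfies*
$$\begin{aligned}\dot S+|z|^2-\gamma^2|d|^2={}&-\gamma^2|e|^2+2\lambda^\top\nu+2(Cx+\gamma^2d_2)^\top\chi+(1+\gamma^2)|\chi|^2\\&+2(\dot a\theta+a\,\ell^\top A_+\hat x)+2a\,\ell^\top(Be_1+\nu).\end{aligned}\tag{18}$$
*The linear loop, obtained by setting $a,\nu,\chi$ to zero, is exponentially stable.*

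*Proof.* The plant and controller equations give
$$\dot x=A_+\hat x+A_-\tilde x+Be_1+\nu,$$
$$\tfrac d{dt}(R\tilde x)=R(A_-\tilde x+Be_1+\nu)-\gamma^2C^\top e_2-\ell\dot a-A_-^\top\ell a.$$
The term $\tilde x^\top R\tilde x$ is a quadratic form in the absolutely continuous signal $R\tilde x$, and its derivative is $2\tilde x^\top\frac d{dt}(R\tilde x)$. Hence $\dot S$ is the sum of the left side of (14), the last line of (18), and
$$2\lambda^\top(Be_1+\nu)-2\gamma^2(C\tilde x)^\top e_2.$$
Expanding the squares of $d_1=e_1+\gamma^{-2}B^\top\lambda$ and $d_2+\chi=e_2-C\tilde x$ gives (18).

In the linear loop with $d=0$, the form $S$ is positive definite in $(x,p)$, and $\dot S=-|z|^2-\gamma^2|e|^2$. Suppose $\dot S\equiv0$. Then $u=0$ and $Cx=0$, so $x=0$ by observability. From $e=0$ we get $C\hat x=0$ and $B^\top p=0$. Together with $B^\top W\hat x=0$, this gives $B^\top V\hat x=0$. Now (15) and (16) yield $\dot p=-A^\top p$, so $p=0$ by controllability. LaSalle's principle proves stability. ∎

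The signals (6)–(8) solve the linear loop on $\mathbb R$ with $e=0$. The jumps of $\hat x$ are permitted because $R\xi=0$. For these signals, (18) and (5) give
$$\|z\|=\gamma\|d_m\|,\qquad y=C\hat x,\qquad \dot\lambda=-A^\top\lambda-C^\top(Cx+\gamma^2d_2),\tag{19}$$
and $\lambda$ is continuous.

We extend $\Phi$ to every $d\in L^2(\mathbb R)$ by evaluating (9) on the response of the linear loop to $d$. All signals in this response are bounded in $L^2$ by $K\|d\|$, and so is $\sup|x|$. Therefore $\Phi$ is a bounded, translation-invariant homogeneous polynomial of degree $q+1$ on $L^2$. This proves $\kappa<\infty$. Scaling a martingale toward zero proves $\kappa\ge0$.

From now on, divide all closed-loop signals by $s\le1$ and put $\sigma=s^{q-1}\le s$. The disturbance constraint becomes $\|d\|\le1$. With $v=u+d_1$, for $|x|\le\rho$ we have
$$\begin{gathered}|\nu|+|\chi|\le K_\rho\sigma(|x|+|v|),\\ |\nu-\sigma(f_q(x)+g_{q-1}(x)v)|+|\chi-\sigma h_q(x)|\le K_\rho\sigma s(|x|+|v|).\end{gathered}\tag{20}$$

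### C. A Lower Bound for Every Causal Controller

**Lemma 2.** *Fix times and a nonzero martingale difference sequence with $\|d_m\|<1$ for every outcome. There are $K$ and $s_0>0$, depending on these data, such that*
$$\gamma_*(s)^2\ge\gamma_0^2+\sigma\left(\frac{\mathbb E\Phi(d_m)}{\mathbb E\|d_m\|^2}-Ks\right),\qquad 0<s\le s_0.$$
*For fixed $(A,B,C)$ and fixed polynomial degrees, $K$ and $s_0$ are uniform over bounded sets of nonlinear coefficients.*

*Proof.* It suffices to consider a controller with gain $\Gamma\le\gamma+1$. A superscript $0$ denotes the response of the linear loop to $d^0=d_m$. Translate the bursts to the right and take $T$ so large that the signals of each burst are $O(\sigma^2)$ outside $(0,T)$, both pointwise and in $L^2$. The constants below do not depend on this translation, on $T$, or on the controller.

*Step 1: Construction of trajectories.* For each outcome, define
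$$y(t)=y^0(t)+Cx^\delta(t-\sigma^2),\quad u=\mathcal K(y),\quad \delta=u-u^0,\quad \dot x^\delta=Ax^\delta+B\delta,$$
with $x^\delta=0$ for $t\le0$. The delay determines these signals successively on intervals of length $\sigma^2$. Before time $t_j$, the signals $y^0$ and $u^0$ depend only on $m_1,\dots,m_{j-1}$. By causality, the same holds for $x^\delta$ on $[0,t_j]$.

Choose $F_0$ with $A+BF_0$ Hurwitz. Drive the plant with $u$ and
$$d_1=d_1^0+F_0x^\nu,\qquad d_2=y-Cx-\chi,\qquad x^\nu:=x-x^0-x^\delta.$$
As long as the solution exists, this is a closed-loop trajectory. Moreover,
$$\dot x^\nu=(A+BF_0)x^\nu+\nu,\qquad x^\nu(0)=O(\sigma^2).$$

*Step 2: Admissibility.* Work on an initial interval on which $\|d\|\le1$ and $|x|\le\rho$. There $\|z\|\le\gamma+1$. Choose $L_0$ with $A-L_0C$ Hurwitz and write
$$\dot x=(A-L_0C)x+L_0(z_1-\chi)+B(u+d_1)+\nu.$$
By (20), $\sup|x|+\|x\|\le K+K_\rho\sigma(1+\|x\|)$. Fix $\rho>K+1$. For small $s$, the bound $|x|\le\rho$ is then strict, and $\nu,\chi,x^\nu$ are $O(\sigma)$ in $L^2$. Also $\sup|x^\nu|=O(\sigma)$.

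Put $z^\delta=(Cx^\delta,\delta)$. The identity
$$z=z^0+z^\delta+(Cx^\nu+\chi,\,0)$$
shows that $\|z^\delta\|\le K$. The same output injection gives $\|x^\delta\|_{H^1}\le K\|z^\delta\|$. The delay therefore changes $y$ by $O(\sigma^2)$ in $L^2$, and
$$d=d^0+(F_0x^\nu,\,-Cx^\nu-\chi)+O(\sigma^2).$$
Thus the bound $\|d\|\le1$ is also strict for small $s$. By continuation, the trajectory exists and these estimates hold on all of $[0,T]$.

*Step 3: The cost.* Expanding the squares and using (19),
$$J:=\|z\|_T^2-\gamma^2\|d\|_T^2=\|z^\delta\|^2+2\langle z^0,z^\delta\rangle+2I+O(\sigma\|z^\delta\|+\sigma^2),$$
where
$$I=\int_0^T\Big((Cx^0+\gamma^2d_2^0)^\top(Cx^\nu+\chi)-\lambda^{0\top}BF_0x^\nu\Big)\,dt.$$
Integrating $\frac d{dt}(\lambda^{0\top}x^\nu)$ with the help of (19) gives
$$I=\int_0^T\Big(\lambda^{0\top}\nu+(Cx^0+\gamma^2d_2^0)^\top\chi\Big)\,dt+O(\sigma^2).$$
The difference $x-x^0$ is $O(\|z^\delta\|+\sigma)$ in $L^2$ and $L^\infty$. The difference between $u+d_1$ and $u^0+d_1^0$ obeys the same bound in $L^2$. Hence (20) gives $2I=\sigma\Phi(d_m)+O(\sigma\|z^\delta\|+\sigma s)$. Completing the square in $\|z^\delta\|$,
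$$J\ge\sigma\Phi(d_m)+2\langle z^0,z^\delta\rangle-K\sigma s.$$

*Step 4: Averaging.* For $t>t_j$, let $X=e^{A_+(t-t_j)}\xi$. By (5),
$$\tfrac d{dt}(X^\top Wx^\delta)=-(CX)^\top Cx^\delta+(B^\top WX)^\top\delta.$$
It follows that
$$\langle z^0,z^\delta\rangle=\sum_jm_j\left[\int_0^{t_j}(Ce^{A_-(t-t_j)}\xi)^\top Cx^\delta\,dt+\xi^\top Wx^\delta(t_j)\right]+O(\sigma^2).$$
The $j$th bracket depends only on $m_1,\dots,m_{j-1}$, so the sum has mean zero. Consequently,
$$(\Gamma^2-\gamma^2)\,\mathbb E\|d\|_T^2\ge\mathbb EJ\ge\sigma\mathbb E\Phi(d_m)-K\sigma s.$$
Since $\mathbb E\|d\|_T^2=\mathbb E\|d_m\|^2+O(\sigma)$, the lemma follows. ∎

### D. From the Martingale Inequality to a Causal Strategy

We first replace the constraint in (10) by a penalty. For $0<\varepsilon\le1$ and $L>0$, put
$$G_0(d)=\Phi\!\left(\frac{d}{\max\{1,\|d\|\}}\right)-\kappa\|d\|^2,\qquad G(d)=G_0(d)-\varepsilon\|d\|^2-L(\|d\|-1)_+^2.$$
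Both functions satisfy an estimate of the form
$$|G(d)-G(d')|\le K_L(\|d\|+\|d'\|)\|d-d'\|.\tag{21}$$
For $G_0$, the constant is independent of $L$.

**Lemma 3.** *For every $\varepsilon$ there is an $L$ such that $\mathbb EG(d_m)\le0$ for all times and all martingale difference sequences, without any bound on $\|d_m\|$.*

*Proof.* Let $D_j=\sum_{i\le j}m_i\varphi_i$, $D=D_N$, and $Y=\mathbb E(\|D\|-1)_+^2$. Fix $0<\varrho\le1$. Let $\tau$ be the first $j$ with $\|D_j\|>1+\varrho$, and put $\tau=\infty$ if there is none.

Conditional Jensen gives $\mathbb E[(\|D_\tau\|-1)^2;\tau<\infty]\le Y$. Since $|m_\tau|\le(\|D_\tau\|-1)+3$,
$$\mathbb P(\tau<\infty)\le Y/\varrho^2,\qquad \mathbb E[|m_\tau|;\tau<\infty]\le4Y/\varrho^2.$$
Put $b_j=\mathbb E_{j-1}[m_j1_{\tau=j}]$, and let $\tau'$ be the first $j$ with $\sum_{i\le j}|b_i|>\varrho$. Then $\mathbb E\sum|b_j|\le4Y/\varrho^2$ and $\mathbb P(\tau'<\infty)\le4Y/\varrho^3$.

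The event $\{\tau'>j\}$ is determined at step $j-1$. Therefore
$$m_j'=1_{\tau'>j}\,(m_j1_{\tau>j}+b_j)$$
is a martingale difference sequence. The signal $d_{m'}$ equals $D$ stopped just before $\tau\wedge\tau'$, plus $\sum_{j<\tau'}b_j\varphi_j$. Hence $\|d_{m'}\|\le1+2\varrho$, and
$$\mathbb E\|D-d_{m'}\|^2\le2\,\mathbb E\big[((\|D\|-1)_++3)^2;\ \tau\wedge\tau'<\infty\big]+2\varrho\,\mathbb E\sum|b_j|\le K_\varrho Y.$$

For $D'=d_{m'}/(1+2\varrho)$, definition (10) gives $\mathbb EG_0(D')\le0$. Also $\|D-D'\|\le\|D-d_{m'}\|+2\varrho\|D\|$. By (21) and Young's inequality,
$$\mathbb EG_0(D)\le(\varepsilon/2+K_\varepsilon\varrho^2)\,\mathbb E\|D\|^2+K_\varepsilon K_\varrho Y.$$
Choose $\varrho$ with $K_\varepsilon\varrho^2\le\varepsilon/2$, and then take $L=K_\varepsilon K_\varrho$. ∎

Fix this $L$, which does not depend on the times. From now on use the grid $t_j=(j-1)\Delta$. The burst $\varphi$ decays exponentially and has only one jump, so
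$$\Big\|\sum b_j\varphi_j\Big\|^2\le K_\Delta\sum b_j^2,\qquad \|\varphi_j-\varphi_{j-1}\|^2\le K\Delta.\tag{22}$$

**Lemma 4.** *For every $\varepsilon$ and all sufficiently small $\Delta$, there are $\Lambda>0$ and functions $\alpha_j=\alpha_j(m_1,\dots,m_{j-2})$ such that every finite real sequence satisfies*
$$G(d_m)+\sum_{j\le N}\big(\Lambda^{-1}\alpha_j^2-2\alpha_jm_j-\varepsilon m_j^2\big)\le0.\tag{23}$$
*Any such functions obey*
$$\sum_{j\le N}\alpha_j^2\le K_{\varepsilon,\Delta}\sum_{j\le N-2}m_j^2.\tag{24}$$

*Proof.* Apply (23) to $(m_1,\dots,m_{N-2},0,0)$, and use $|G(d_m)|\le K_{\varepsilon,\Delta}\sum m_j^2$ and Young's inequality. This gives (24).

To prove existence, let $m$ be any random sequence taking finitely many values. Put
$$b_j=\mathbb E_{j-2}m_j,\qquad r_j=\mathbb E_{j-1}m_j-b_j,\qquad m_j'=m_j-\mathbb E_{j-1}m_j+r_{j+1},$$
with $r_{N+1}=0$. Then $m'$ is a martingale difference sequence, and $\mathbb E\|d_{m'}\|^2\le2\sum\mathbb Em_j^2$. Since $r_1=0$,
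$$d_m-d_{m'}=\sum b_j\varphi_j+\sum r_j(\varphi_j-\varphi_{j-1}).$$
The $r_j$ are orthogonal, and $\mathbb Er_j^2\le\mathbb Em_j^2$. Thus (22) gives
$$\mathbb E\|d_m-d_{m'}\|^2\le K\Delta\sum\mathbb Em_j^2+K_\Delta\sum\mathbb Eb_j^2.$$
By Lemma 3 and (21),
$$\mathbb EG(d_m)\le\tfrac\varepsilon4\mathbb E\|d_{m'}\|^2+K_\varepsilon\mathbb E\|d_m-d_{m'}\|^2.$$
For small $\Delta$ and a suitable $\Lambda=\Lambda(\varepsilon,\Delta)$, we conclude that
$$\mathbb EG(d_m)\le\varepsilon\sum\mathbb Em_j^2+\Lambda\sum\mathbb Eb_j^2.\tag{25}$$

Now take finitely many of the constraints (23). Pad their sequences with zeros to a common length, which only strengthens them. Regard each value $\alpha_j(m_1,\dots,m_{j-2})$ that occurs as a variable, restricted to absolute value at most $\Lambda$ times the largest entry of these sequences.

For any probability distribution on the sequences, the choice $\alpha_j=\Lambda b_j$ makes the expected left side of (23) nonpositive, by (25). This expectation is continuous, convex in $\alpha$, and linear in the distribution. Both variables range over compact convex sets, so the minimum and maximum can be exchanged [22]. Hence one choice of $\alpha$ satisfies all the selected constraints.

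Finally, (24) assigns to each variable a compact interval containing zero. Any finite family of constraints can be satisfied within these intervals: add the constraints that imply (24) for the variables involved, and set all other variables to zero. Each constraint is closed in the product topology. Tychonoff's theorem gives a solution of all the constraints. ∎

### E. Proofs of the Main Results

*Proof of Theorem 1.* The lower bound follows from Lemma 2, because any martingale in (10) can be scaled by a factor just below one.

For the upper bound, we choose $\varepsilon$ first, then $\Delta\le1$, and then $s$. Constants $K$ are independent of all three. Constants $K_\varepsilon$ may depend on $\varepsilon$, and constants $K'$ on $\varepsilon$ and $\Delta$.

*Step 1: The controller.* Let $\psi_j$ be the piecewise linear hat function with $\psi_j(t_j)=1$ and support $[t_{j-1},t_{j+1}]$. Define
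$$\mathcal T(a)=\int(\dot a\,\theta+a\,\ell^\top A_+\hat x)\,dt,\qquad M(t)=\theta(t)-\int_0^t\ell^\top A_+\hat x.$$
Let $\bar M_j$ be the mean of $M$ over $[t_j,t_{j+1}]$, with $\bar M_0=0$, and set
$$m_j=\bar M_j-\bar M_{j-1}=-\mathcal T(\psi_j).$$
Use the controller (16) with
$$a=\sigma\Big(\sum_j\alpha_j\psi_j-20\varepsilon\mu\Big),\qquad \Delta\dot\mu=\theta-\mu,\qquad\mu(0)=0,\tag{26}$$
where the $\alpha_j$ come from Lemma 4.

This controller is causal. The value $\alpha_j$ is first needed at $t_{j-1}$, when $m_{j-2}$ has become available. By (24), $\alpha_1=\alpha_2=0$. The coefficient of $\theta$ in $\dot a$ is negative, so (17) has a unique solution $\theta$. On each grid interval, the closed loop is therefore a locally Lipschitz differential equation with $L^2$ inputs.

*Step 2: A priori bounds.* Let $\|d\|\le1$. A disturbance given on $[0,T]$ is extended by zero. On every initial interval, (24) and (26) give $\|a\|_{H^1}\le K'\sigma\|\hat x\|$.

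The closed loop is the stable linear loop driven by $d,\nu,\chi,a,\dot a$. By (20), the last four inputs have gain $O(\sigma)$ from $(x,\hat x,d)$ while $|x|\le\rho$. For small $s$, continuation gives a unique global solution with
$$\sup|x|+\|x\|+\|\hat x\|\le K\|d\|,\qquad \|\nu\|+\|\chi\|+\|a\|_{H^1}\le K'\sigma\|d\|.$$
It differs from the linear response to $d$ by at most $K'\sigma\|d\|$ in the norms of the first estimate. The signals $x,p,a$ belong to $H^1$ and so tend to zero. Integrating (18), and using (20) and Young's inequality,
$$\|z\|^2-\gamma^2\|d\|^2\le-\tfrac{\gamma^2}2\|e\|^2+\sigma\Phi(d)+2\mathcal T(a)+K'\sigma s\|d\|^2.\tag{27}$$

*Step 3: The filter controls rapid variation.* Put $\Pi=\|\theta-\mu\|^2/\Delta$. Since $\int\dot\mu\mu=0$ and $\|\mu\|\le\|\theta\|$, we have $\mathcal T(\mu)\ge\Pi-K\|d\|^2$. Therefore
$$2\mathcal T(a)\le\sigma\Big(-2\sum\alpha_jm_j-40\varepsilon\Pi+K\varepsilon\|d\|^2\Big).\tag{28}$$
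Integration by parts gives
$$m_j=\int(\psi_j/\Delta-\dot\psi_j)(\theta-\mu)\,dt-\int\psi_j\,\ell^\top A_+\hat x\,dt.$$
The factor $\psi_j/\Delta-\dot\psi_j$ is bounded by $2/\Delta$ and is supported on two grid intervals. By Cauchy–Schwarz,
$$\sum m_j^2\le32\Pi+K\|d\|^2.\tag{29}$$
Thus $m\in\ell^2$, the series $d_m$ converges by (22), and (23) passes to the limit $N\to\infty$.

Let $\bar M$ be the step function with values $\bar M_j$. Write $M=(\theta-\mu)+(\mu-\int_0^t\ell^\top A_+\hat x)$, and apply Poincaré's inequality to the second part on each grid interval. This gives
$$\|M-\bar M\|\le2\sqrt{\Delta\Pi}+K\Delta\|d\|.\tag{30}$$

*Step 4: The disturbance is close to a train of bursts.* Equation (16) implies, in the sense of distributions on $\mathbb R$,
$$\dot{\hat x}=A_+\hat x+\xi\dot M+r,\qquad \dot{\tilde x}=A_-\tilde x-\xi\dot M-r+Be_1+\nu.$$
Here $r$ is determined by $\ell^\top r=0$ and $Rr=\gamma^2C^\top e_2+\ell\dot a+A_-^\top\ell a$. In particular, $\|r\|\le K(\|e\|+\|a\|_{H^1})$.

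The signals (6) belonging to $d_m$ solve the same equations with $M$ replaced by $\bar M$ and with $r,e_1,\nu$ omitted. The multipliers $(i\omega I-A_\pm)^{-1}$ and $i\omega(i\omega I-A_\pm)^{-1}$ are bounded on the real line. Plancherel's theorem, (30), and the definition of $e$ now give
$$\|d-d_m\|^2\le K\big(\Delta\Pi+\Delta^2\|d\|^2+\|e\|^2\big)+K'\sigma^2\|d\|^2.\tag{31}$$

*Step 5: Conclusion.* Because $\|d\|\le1$, we have $\Phi(d)=G(d)+(\kappa+\varepsilon)\|d\|^2$. By (21) and (23),
$$\Phi(d)\le(\kappa+2\varepsilon)\|d\|^2+2\sum\alpha_jm_j+\varepsilon\sum m_j^2+K_\varepsilon\|d-d_m\|^2.$$
Insert this, (28), (29), and (31) into (27). The sums $\sum\alpha_jm_j$ cancel, leaving
$$\begin{aligned}\|z\|^2-\gamma^2\|d\|^2\le{}&-(\gamma^2/2-K_\varepsilon\sigma)\|e\|^2-\sigma(8\varepsilon-K_\varepsilon\Delta)\Pi\\&+\sigma(\kappa+K\varepsilon+K_\varepsilon\Delta^2+K's)\|d\|^2.\end{aligned}$$
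Choose $\Delta$ small and then $s$ small. The right side is then at most $\sigma(\kappa+K\varepsilon)\|d\|^2$. Since $\varepsilon$ is arbitrary, the theorem follows. ∎

*Proof of Theorem 2.* (a) The terms of degrees $3,\dots,q$ in the energy functions vanish, because their coefficient equations are homogeneous and nonsingular [4]. Let $E^\pm$ be the terms of degree $q+1$. Equations (3) and (4) give
$$(\nabla E^-)^\top A_-x+(Vx)^\top(f_q+g_{q-1}B^\top Vx)-\eta(Cx)^\top h_q=0,$$
$$(\nabla E^+)^\top A_+x+(Wx)^\top(f_q-\eta g_{q-1}B^\top Wx)+(Cx)^\top h_q=0.$$
For the burst $\varphi$, the integrand in (9) is therefore $-\gamma^2\frac d{dt}E^-(x)$ for $t<0$ and $-\frac d{dt}E^+(x)$ for $t>0$. Hence
$$\Phi(\varphi)=2E^+(\xi)-2\gamma^2E^-(\xi)=c.$$
The expansion along $r\xi$ follows from $R\xi=0$.

For $N=1$, the ratio in (10) is $c\,\mathbb Em_1^{q+1}/\mathbb Em_1^2$ with $|m_1|\le1$. This is at most the stated maximum. The values $c$ and $(-1)^{q+1}c$ are approached by taking $m_1=\pm1$ with probability $\delta\to0$ and $m_1=\mp\delta/(1-\delta)$ otherwise. The value zero is approached by scaling.

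(b) Let $\widetilde\Phi$ be the symmetric trilinear form of $\Phi$. Then
$$k(t)=3\widetilde\Phi(\varphi(\cdot+t),\varphi,\varphi),$$
so $k(0)=3c$. Splitting the integral at the two burst times shows that $k$ is an exponential polynomial. It decays because $\varphi(\cdot+t)$ tends weakly to zero. In the expansion of $\Phi(d_m)$, every monomial whose largest index occurs once has mean zero. This proves (12).

For the lower bound in (13), let $m_1=\pm\frac12$ with equal probabilities. If $k(t)m_1>0$, let $m_2=\pm\frac12$ with equal probabilities, and otherwise let $m_2=0$. For $k(t)\ne0$, the ratio in (10) is $(|k(t)|/16)/(3/8)=|k(t)|/6$.

For the upper bound, take a martingale admissible in (10). Its partial sums $D_j=\mathbb E_jd_m$ have norm at most one. Hence $|m_j|\le2$ and
$$\mathbb E_i\sum_{j>i}m_j^2=\mathbb E_i\|d_m\|^2-\|D_i\|^2\le1.$$
Put $Z_j=\max_{i\le j}|m_1+\dots+m_i|$, $Z_0=0$, and $U=\sum\mathbb Em_j^2$. Doob's inequality gives $\mathbb EZ_N^2\le4U$, so
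$$\mathbb E\sum_jm_j^2Z_{j-1}^2=\mathbb E\sum_i(Z_i^2-Z_{i-1}^2)\sum_{j>i}m_j^2\le\mathbb EZ_N^2\le4U.$$
By Cauchy–Schwarz, $\mathbb E\sum m_j^2Z_{j-1}\le2U$. Summation by parts gives
$$\Big|\sum_{i<j}k(t_j-t_i)m_i\Big|\le2\|k'\|_{L^1}Z_{j-1}.$$
Thus (12) is at most $(2|c|+4\|k'\|_{L^1})U$. Since $3|c|=|k(0)|\le\|k'\|_{L^1}$, this proves (13). The last assertion follows from Theorem 1. ∎

### F. Controller Complexity

The strategy in Lemma 4 need not store its whole history.

**Proposition 1.** *The controllers in Theorem 1 can be implemented with $\binom{n+q}{q}+3n+O(1)$ stored numbers, independently of $\varepsilon$ and $s$. Their sampled update is polynomial except for one scalar decision rule. This rule is chosen nonconstructively and may be discontinuous.*

*Proof.* On the signals (6)–(8), both $|d_m|^2$ and the integrand of $\Phi$ are polynomials in $(\hat x,\tilde x)$. Bursts later than $t_j$ affect earlier times only by adding $e^{A_-(t-t_j)}v$ to $\tilde x$, for some $v\in\mathbb R^n$.

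Let $P_j(v)$ and $Q_j(v)$ be the contributions of $(-\infty,t_j)$ to $\Phi$ and $\|d_m\|^2$. These polynomials have degrees at most $q+1$ and $2$. Their terms of those degrees do not depend on $m$ or $j$. They therefore have at most $\binom{n+q}q$ and $n+1$ variable coefficients.

Let $X_j=\sum_{i\le j}e^{A_+(t_j-t_i)}\xi m_i$. Then $X_{j+1}=e^{A_+\Delta}X_j+\xi m_{j+1}$, and
$$P_{j+1}(v)=P_j\big(e^{-A_-\Delta}(v+\xi m_{j+1})\big)+P^\Delta(X_j,\,v+\xi m_{j+1})$$
for a fixed polynomial $P^\Delta$. The recursion for $Q_j$ has the same form.

Let $\zeta_j$ consist of $X_j$, $P_j$, $Q_j$, the running sum in (23), and the committed value $\alpha_{j+1}$. The left side of (23) with $N=j$ is a function of $\zeta_j$. The next state is a polynomial function of $\zeta_j$, $\alpha_{j+2}$, and $m_{j+1}$.

Call a state *safe* if some strategy starting from it keeps that left side nonpositive forever. The initial state is safe by Lemma 4. Every safe state admits a choice of $\alpha_{j+2}$ for which all successors are safe. Selecting one such choice defines the decision rule. The rest of the controller stores $p$ and a fixed number of scalars. ∎

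For $q=2$, this is $n^2/2+O(n)$ numbers, the same leading count as for an extended Kalman filter.

## IV. Illustrative Example

Take $B=C^\top=(1,1,1)^\top$ and
$$A=\begin{bmatrix}1/2&1/6&0\\1/6&-1/8&-3/10\\0&-3/10&-1/2\end{bmatrix}.$$
This system is minimal, since $A=A^\top$ and $\det[B,AB,A^2B]=-527/14400$.

At $\gamma=2$, where $\eta=3/4$, equations (5) are solved by $W=\operatorname{diag}(2,1,2/3)$ and $V=W^{-1}$. These positive definite solutions are stabilizing because $\eta>0$ and the system is minimal. Since $R=\operatorname{diag}(0,3,16/3)$, Assumption 1 holds with $\gamma_0=2$ and $\xi=(\xi_1,0,0)^\top$.

For $\gamma\ge2$, let $V_\gamma$ and $W_\gamma$ be the stabilizing Riccati solutions at level $\gamma$. Define the plant $\mathcal P_\gamma$ by
$$f(x)=Ax+(V_\gamma x)\times(W_\gamma x),\qquad g(x)=B,\qquad h(x)=Cx,$$
where $\times$ is the cross product.

**Theorem 3 (Equal energy functions, different solvability).** *At level $\gamma$, the plant $\mathcal P_\gamma$ and its linearization have the same energy functions, $\frac12x^\top V_\gamma x$ and $\frac12x^\top W_\gamma x$. These solve (3) and (4) on all of $\mathbb R^3$. For $\gamma>2$, they satisfy the coupling condition strictly at every $x\ne0$.*

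*The linearization admits gain $2$ at all amplitudes. However, there is a constant $K$ such that, for all $\gamma>2$ sufficiently close to $2$, no causal controller gives $\mathcal P_\gamma$ gain at most $\gamma$ at amplitude $K(\gamma-2)$.*

*Proof.* The cross product is orthogonal to both gradients, so it drops out of (3) and (4). It does not affect the linearized stability conditions.

For $\eta>0$, the matrices $V_\gamma$ and $W_\gamma$ represent the minima of $\int(\eta|y|^2+|u|^2)$ over the past and $\int(|y|^2+|u|^2/\eta)$ over the future. Hence $V_\gamma$ is nondecreasing and $W_\gamma$ is nonincreasing in $\gamma$. This gives $\gamma^2V_\gamma-W_\gamma\succ0$ for $\gamma>2$. Lemma 1 gives gain $2$ for the linearization.

For $\mathcal P_2$, we have $\lambda=Wx+R\tilde x$ and $V=(R+W)/4$. Therefore
$$\Phi=\tfrac12\int\det[R\tilde x,\ R\hat x,\ Wx]\,dt=16\int x_1(\tilde x_2\hat x_3-\tilde x_3\hat x_2)\,dt.$$
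With bursts at $-t$ and $0$, the integrand vanishes outside $(-t,0)$. The first columns of $A_-$ and $A_+$ are $(1,\frac23,\frac12)^\top$ and $(-1,-\frac43,-\frac32)^\top$. Expanding the exponentials in (6),
$$k(t)=16\xi_1^3\Big(-1+\tfrac23\Big)\int_{-t}^0\tau(\tau+t)\,d\tau+O(t^4)=\tfrac89\xi_1^3t^3+O(t^4).$$
Thus $c=0$, while $\kappa>0$ by (13).

Fix a martingale with $\|d_m\|<1$ whose ratio in (10) is positive for $\mathcal P_2$. All the plants $\mathcal P_\gamma$ have the same linearization, and their quadratic coefficients depend continuously on $\gamma$. The uniform statement in Lemma 2 gives $\kappa'>0$ and $s_0>0$ such that, for every $\gamma$ near $2$, the plant $\mathcal P_\gamma$ satisfies
$$\gamma_*(s)^2\ge4+\kappa's,\qquad 0<s\le s_0.$$
Take $s=5(\gamma-2)/\kappa'$. For $\gamma>2$ close enough to $2$, we have $s\le s_0$ and $4+\kappa's>\gamma^2$. ∎

## V. Conclusion

For polynomial control-affine systems with a minimal linearization and a simple critical level, we identified the leading nonlinear term of the optimal output-feedback gain in the normalized $\mathcal H_\infty$ problem. The worst disturbances are trains of bursts whose amplitudes form a martingale difference sequence. The coupling condition for the energy functions measures the effect of one burst. It misses the interaction between bursts, and the example shows that this interaction alone can make the control problem unsolvable.

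The result is asymptotic in the disturbance amplitude, and $\kappa$ is given by a variational formula rather than in closed form. Natural next steps are to treat a critical kernel of higher dimension, to compute $\kappa$ and the decision rule numerically, and to find reduced models that preserve the kernel $k$.
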